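# Best-Value Estimation in Exogenous Contextual MDPs Is Super-Cubic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of estimating the optimal value of a discounted MDP with exogenous i.i.d. contexts and unknown transitions. With $S$ controlled states, $A$ actions and effective horizon $\beta$, Pla, Richard, Abeille and Perchet (2026) place the offline budget between $S\beta^3/\varepsilon^2$ and $S^2A\beta^4/\varepsilon^2$, and leave its order open. The natural target is the tabular rate $SA\beta^3/\varepsilon^2$. We prove that no algorithm attains it. For a small universal $\kappa>0$, the offline budget $n$ and the query budget $m$ must satisfy
$$n+Sm=\Omega\big(SA\beta^3\min\{S,\beta\}^{\kappa}/\varepsilon^2\big).$$
For algorithms that sample in $\beta^{o(1)}$ adaptive rounds, we determine the horizon exponent: it is $7/2$. For every $\eta>0$, such algorithms need $n+Sm=\Omega(SA\beta^{7/2-\eta}/\varepsilon^2)$ on instances of polynomial size, while two rounds and $\widetilde O(SA\beta^{7/2}/\varepsilon^2)$ offline samples suffice. Both lower bounds hold even when the context distribution is known.

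## 1 Introduction

One number describing a large system is often cheap to learn. A poll estimates a population average from a sample whose size does not depend on the population. A tournament estimates the largest of many noisy quantities from a few measurements per candidate, by eliminating weak candidates early. The optimal value of a planning problem is obtained by alternating these two operations: rewards are added over time, and the best action is selected. We ask what estimation costs when the alternation is repeated many times.

We consider this question in MDPs with exogenous contexts. Before each decision, the agent observes a fresh random input, such as a customer request, which affects the outcomes of its actions. There may be far too many contexts to examine them all. Pla et al. (2026) show that the optimal value can nevertheless be estimated with budgets independent of their number. They obtain the cubic horizon dependence of tabular MDPs when transitions are known, and also when a fixed policy is evaluated under unknown transitions. We show that it does not extend to the optimal value under unknown transitions.

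### 1.1 Related work.

With a generative model, tabular MDPs have minimax complexity $\widetilde\Theta(SA\beta^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020). Maran et al. (2026) study exogenous dynamics with a known controlled kernel. The closest work is that of Pla et al. (2026), whose model and offline/query criterion we use. For best-value estimation with unknown transitions, they prove $n+Sm=\Omega(S\beta^3/\varepsilon^2)$ on one-action instances. They also give an algorithm with budgets $\big(\widetilde O(S^2A\beta^4/\varepsilon^2),\widetilde O(A\beta^2/\varepsilon^2)\big)$. We know of no published improvement of these bounds.

A contextual Bellman backup is a nested expectation. Giles and Goda (2019) estimate such quantities by multilevel Monte Carlo. Lee and Valiant (2021) and Wang et al. (2022) prove lower bounds for adaptive sampling from a population of coins or arms. Dewasurendra (2026) and Nguyen (2026) use mixtures of drifts at many scales to show that one nested expectation can cost a slowly growing factor more than a mean. Our bound for unrestricted algorithms also uses a mixture over scales. We put it in a form that can be composed, so that the gain becomes polynomial.

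For best-arm identification, limiting the number of rounds costs an iterated logarithm (Agarwal et al., 2017). Johnson et al. (2024) prove round lower bounds for reinforcement learning with linear features. Our recursion follows the spirit of composition theorems in query complexity (Gavinsky et al., 2019; Ben-David and Blais, 2020), which measure progress on a hidden bit per unit of expected cost. Our upper bound combines multilevel sampling, the error-halving scheme of Sidford et al. (2018), and the stable median of Feldman and Steinke (2017).

### 1.2 Contribution.

We prove that every algorithm for best-value estimation exceeds the tabular rate by a polynomial factor $\min\{S,\beta\}^\kappa$ (Theorem 1). This separates the problem from policy evaluation in the same model, and from value estimation in tabular MDPs.

For algorithms with $\beta^{o(1)}$ rounds, we raise this factor to $\beta^{1/2-\eta}$ (Theorem 2). The class contains the algorithm of Pla et al., which uses two rounds. It also contains every scheme that reallocates its samples polylogarithmically many times. A two-round upper bound shows that the exponent $7/2$ is exact for this class (Theorem 3).

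For unrestricted algorithms, we do not determine the exponent. We show that it lies in $[3+\kappa,7/2]$, and the value of $\kappa$ given by our proof is very small.

## 2 Setting and objectives

### 2.1 Exogenous contextual Markov decision process.

**Model.** The state, action and context spaces $\mathcal X,\mathcal A,\mathcal Z$ are finite. Write $S=|\mathcal X|$, $A=|\mathcal A|$ and $\beta=(1-\gamma)^{-1}$, where $\gamma$ is the discount factor. In state $x$, the agent observes a fresh context $z\sim\mu$ and chooses $a$. It receives a known reward $r(x,a,z)\in[0,1]$ and moves according to $P(\cdot\mid x,a,z)$.

**Values.** For $v\in\mathbb R^{\mathcal X}$, set
$$q_v(x,a,z)=r(x,a,z)+\gamma\sum_yP(y\mid x,a,z)v(y),\qquad (Tv)(x)=\mathbb E_{Z\sim\mu}\max_aq_v(x,a,Z).$$
The operator $T$ is a monotone $\gamma$-contraction. Its fixed point $\bar V^\star$ determines the optimal value through $V^\star(x,z)=\max_aq_{\bar V^\star}(x,a,z)$.

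### 2.2 Learning objectives

An oracle call returns a context from $\mu$, or a successor at a chosen triplet $(x,a,z)$.

**Definition 1 (Best-value estimation).** An algorithm has complexity $(n,m)$ if it makes at most $n$ calls before the query $(x,z)$ is revealed, and at most $m$ afterwards. It achieves BVE if, for each fixed query, its output is within $\varepsilon$ of $V^\star(x,z)$ with probability at least $1-\delta$.

**Definition 2 (Rounds).** An algorithm uses $R$ rounds if its transition calls, over both phases, form $R$ batches. Each batch is chosen before any of its answers is seen. Context calls and computation may be interleaved freely.

Every algorithm uses at most $n+m$ rounds. The notation $\widetilde O$ hides powers of logarithms of $S,A,\beta,1/\varepsilon,1/\delta$. The letters $c,C$ denote positive universal constants.

## 3 Learning the Best Value with Unknown Dynamics

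### 3.1 Method

Our instances are random walks on about $K\le\sqrt\beta$ levels, whose values differ by about $\beta/K$. At certain states, called *sites*, each context offers lotteries. A genuine lottery moves the agent up one level. A fake lottery does the same, except that it ruins the agent with probability of order $1/K$. The optimal agent plays only genuine lotteries, so the value depends on their frequency. The learner needs about $K$ calls to tell the two kinds apart. Learning one frequency to the relevant accuracy then costs $KA\beta^3/\varepsilon^2$.

This does not yet beat the tabular rate. The walk has $K$ states, and its value is essentially an average of their frequencies. The learner can spread the cost over the levels, as in a poll. The main task is to prevent this sharing.

We replace the path by $W$ parallel lanes, each made of $B$ pieces in series. The agent takes the best lane, so the value is a maximum of sums. Each piece is built in the same way, recursively. We design priors under which every stage of the recursion multiplies the cost per state by a factor $G>1$.

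### 3.2 Construction

We describe here the statistical part of the recursion. Fix $\alpha\in(0,1]$ and write $\|c\|_\alpha=(\sum_tc_t^\alpha)^{1/\alpha}$ for a nonnegative vector $c$. By the reverse Minkowski and Hölder inequalities, vectors with $R$ coordinates satisfy
$$\|c\|_\alpha+\|c'\|_\alpha\le\|c+c'\|_\alpha,\qquad \|c\|_1\le\|c\|_\alpha\le R^{1/\alpha-1}\|c\|_1. \tag{1}$$

**Sources.** A *source* is a uniform sign $b\in\{\pm1\}$ together with an oracle drawn from a law that depends on $b$. A strategy calls this oracle boundedly many times, in rounds, and may be randomized. Let $N=(N_1,N_2,\dots)$ count its calls in each round, and let $\xi=\mathbb E[b\mid\text{transcript}]$. The source has *leakage* $\iota$ if every strategy satisfies
$$\mathbb E\,\xi^2\le\iota\,\|\mathbb EN\|_\alpha .$$
For $\alpha=1$, the right side charges only the expected number of calls. For $\alpha<1$, it also charges for spreading them over rounds.

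**Composition.** Let $W\ge4$ be a power of two. Let $\nu_+,\nu_-$ be laws on $[0,1/2]$ with means $\bar\theta+g$ and $\bar\theta-g$, where $g>0$. From $WB$ sources, indexed by lanes $w\le W$ and positions $j\le B$, we form a new source as follows.

1. Draw its sign $b$, a bias $\theta\sim\nu_b$, and a uniform lane $w^\star$.
2. Draw independent signs $b_{wj}$ with means $\theta\,\mathbf 1\{w=w^\star\}$.
3. Draw the $WB$ oracles independently given these signs. A call may be addressed to any one of them.

We call $(\alpha,W,\nu_\pm)$ an *amplifier of gain $G$* if, for every $B$ and $\iota$, composing sources of leakage $\iota$ gives a source of leakage
$$\frac{g^2}{4GW}\,\iota .$$
The factor $g^2/4$ compensates for the smaller value gap, and $1/W$ compensates for the extra states. What remains is the gain.

### 3.3 Results and proof sketches

**Proposition 1 (Amplifiers).**

(i) There is an amplifier with $\alpha=1$ and gain $2$.

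(ii) For every $G\ge2$, there is an amplifier of gain $G$ with $g=1/4$ and $\log W\le CG$.

*Proof sketch.* To learn about $b$, the strategy must drive the likelihood ratio of the biased lane above a threshold. In (i), the bias has one of many possible sizes. We show that each call makes progress on at most two of them. In (ii), the threshold is a power of $W$. Reaching it without first screening the lanes costs a factor $\log W$. Screening needs substantial effort in two separate periods, which $\|\cdot\|_\alpha$ penalizes. The full proof is in Appendix A.1. ∎

**Proposition 2 (From amplifiers to MDPs).** Fix an amplifier of gain $G$ and put $B=\lceil2^{22}g^{-4}\log_2W\rceil$. Let $h\ge0$ be an integer, $A\ge2$ and $\varepsilon\in(0,1]$. Suppose that
$$\beta\ge\max\{C,\,108B^{2h+2}\},\qquad S\ge8B(BW)^h.$$
There is a family of MDPs with $S$ states, $A$ actions, common rewards, and a known uniform law on $O(\beta^4\varepsilon^{-2}\log S)$ contexts, on which every $R$-round algorithm achieving BVE with $\delta\le1/6$ satisfies
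$$n+Sm\ \ge\ c\,R^{1-1/\alpha}\,G^h\,\frac{SA\beta^3}{\varepsilon^2}.$$

*Proof sketch.* We arrange the sites in a series-parallel network that mirrors $h$ compositions. The level of the agent follows a random walk that the choice of lane does not affect. Series composition therefore adds values, and parallel composition maximizes them. A cosine change of variables removes the discount exactly. The full proof is in Appendices A.2 and A.3. ∎

**Theorem 1 (All algorithms).** There is a universal $\kappa>0$ with the following property. For all $S,\beta\ge C$, $A\ge2$ and $\varepsilon\in(0,1]$, every algorithm achieving BVE with $\delta\le1/6$ on all MDPs with these parameters satisfies
$$n+Sm\ \ge\ c\,\frac{SA\beta^3}{\varepsilon^2}\,\min\{S,\beta\}^{\kappa}.$$

*Proof.* Use Proposition 1(i), for which $B$ and $W$ are universal and $R^{1-1/\alpha}=1$. Apply Proposition 2 with the largest $h$ such that $108(BW)^{2h+2}\le\min\{S,\beta\}$. Then $2^h\ge c\min\{S,\beta\}^\kappa$ for $\kappa=1/(2\log_2(BW))$. ∎

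**Theorem 2 (Few rounds).** For every $\eta\in(0,1/2)$, there is $C_\eta$ with the following property. For all $\beta\ge C_\eta$, $S\ge\beta^{C_\eta}$, $A\ge2$ and $\varepsilon\in(0,1]$, every $R$-round algorithm achieving BVE with $\delta\le1/6$ on all MDPs with these parameters satisfies
$$n+Sm\ \ge\ \frac{SA\beta^{7/2-\eta}}{C_\eta\,R^{C_\eta}\,\varepsilon^2}.$$

*Proof.* The amplifier of Proposition 1(ii) has $B\le CG$. Choose $G=G(\eta)$ so large that $G\ge B^{1-2\eta}$. Take the largest $h$ with $108B^{2h+2}\le\beta$. Then $G^h\ge\beta^{1/2-\eta}/C_\eta$ and $8B(BW)^h\le\beta^{C_\eta}$ for a suitable $C_\eta\ge1/\alpha$. Apply Proposition 2. ∎

The next result matches the exponent of Theorem 2.

**Theorem 3 (Two rounds suffice).** For $\beta\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with both $\mu$ and $P$ unknown, a two-round algorithm achieves BVE with
$$(n,m)=\Big(\widetilde O\big(SA\beta^{7/2}/\varepsilon^2\big),\ \widetilde O\big(A\beta^2/\varepsilon^2\big)\Big).$$

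*Proof sketch.* We estimate variance-penalized backups by multilevel sampling. The coarse levels cost a factor $\sqrt\beta$ more than the others, but they need a full estimate only once per halving of the error. The remaining terms are evaluated at $O(\beta)$ adaptively chosen vectors. The stable median does this at an overhead of $\sqrt\beta$. The full proof is in Appendix B. ∎

Define the *horizon exponent* of a class of algorithms as the infimum of those $a$ for which the class achieves BVE with budgets $\big(\widetilde O(SA\beta^a/\varepsilon^2),\widetilde O(A\beta^a/\varepsilon^2)\big)$. Taking $A=2$, $\varepsilon=1$ and $S$ polynomial in $\beta$ in the lower bounds gives the following.

**Corollary 1.** The horizon exponent is exactly $7/2$ for algorithms with polylogarithmically many rounds. For unrestricted algorithms, it belongs to $[3+\kappa,7/2]$.

## 4 Conclusion

With unknown dynamics, best-value estimation in exogenous contextual MDPs is polynomially harder than in tabular MDPs. A budget independent of the number of contexts is possible, but not at the tabular rate. For algorithms with few rounds and a budget linear in $SA$, the price is a factor $\beta^{1/2+o(1)}$.

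The exact exponent under unrestricted adaptivity remains open. By Theorem 2, any algorithm that improves on $7/2$ must revise its allocation of samples polynomially many times.

# Appendix

## A Proofs: lower bounds

### A.1 Amplifiers

Fix a strategy for a composition of sources of leakage $\iota$. Let $\mathbb P_0$ be the law of its transcript when all signs $b_{wj}$ are independent and uniform. Let $\mathbb P_{w,\theta}$ be the law when lane $w$ has bias $\theta$, and set $\mathbb P_\theta=W^{-1}\sum_w\mathbb P_{w,\theta}$. The vectors $N^w$ and $N^{wj}$ count the calls to a lane and to one source.

Reveal the answers one at a time, also within a round. Let $\xi_{wj}$ be the current posterior mean of $b_{wj}$ under $\mathbb P_0$. The likelihood factorizes over sources, so the signs remain independent given the transcript. The likelihood ratio of $\mathbb P_{w,\theta}$ to $\mathbb P_0$ is therefore the martingale
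$$\Lambda_{w,\theta}=\prod_{j\le B}(1+\theta\xi_{wj}).$$

Call number $i$ changes only one posterior mean. Write $d_i$ for this change. Simulating all sources but one gives a strategy for that source with the same rounds. Orthogonality of martingale increments and (1) then give
$$\mathbb E_0\sum_id_i^2=\sum_{w,j}\mathbb E_0\xi_{wj}^2\le I,\qquad I:=\iota\,\|\mathbb E_0N\|_\alpha. \tag{2}$$

We use the triangular discrimination $\Delta(\mathbb P,\mathbb Q)=\int(d\mathbb P-d\mathbb Q)^2/(d\mathbb P+d\mathbb Q)$. If $\mathbb P^\pm$ are the transcript laws of a source given its sign, then $\mathbb E\xi^2=\frac12\Delta(\mathbb P^+,\mathbb P^-)$.

**Lemma 1 (The biased lane must be found).** For $\theta\le1/2$ and $\tau>1$,
$$\Delta(\mathbb P_\theta,\mathbb P_0)\le\frac{4\tau^2\theta^2}{W^2}I+\frac6W\sum_w\mathbb P_{w,\theta}(\Lambda_{w,\theta}\text{ reaches }\tau).$$
Here "reaches $\tau$" means "is at least $\tau$ at some time".

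*Proof.* The left side is $\mathbb E_0\psi(W^{-1}\sum_w\Lambda_{w,\theta})$, where $\psi(y)=(y-1)^2/(y+1)$. On $[0,\infty)$, this function is $3$-Lipschitz and at most $(y-1)^2$.

Let $\Lambda'_w$ be $\Lambda_{w,\theta}$ stopped when it reaches $\tau$. Call $i$ changes at most one stopped process, by at most $2\tau\theta|d_i|$. Hence (2) gives
$$\mathbb E_0\Big(W^{-1}\sum_w\Lambda'_w-1\Big)^2\le4\tau^2\theta^2I/W^2.$$
On the event $E_w$ that $\tau$ is reached, bound $|\Lambda_{w,\theta}-\Lambda'_w|$ by the sum of the two terms. Off this event they agree. Thus $\mathbb E_0|\Lambda_{w,\theta}-\Lambda'_w|\le2\mathbb P_{w,\theta}(E_w)$, and the claim follows. ∎

**Lemma 2 (One lane).** Write $\mathbb P_w=\mathbb P_{w,1/2}$. For any number of lanes, including one,
$$\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\le\tfrac\iota2\,\|\mathbb E_wN^w\|_\alpha.$$

*Proof.* The divergence equals $\sum_j\mathbb E_w\log(1+\xi_{wj}/2)\le\frac12\sum_j\mathbb E_w\xi_{wj}$.

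Let $\mathbb Q_j$ be obtained from $\mathbb P_w$ by making $b_{wj}$ uniform. Under $\mathbb Q_j$, the posterior mean of $b_{wj}$ is still $\xi_{wj}$. Also $d\mathbb P_w/d\mathbb Q_j=1+\xi_{wj}/2\ge1/2$. Therefore
$$\mathbb E_w\xi_{wj}=\tfrac12\mathbb E_{\mathbb Q_j}\xi_{wj}^2\le\tfrac\iota2\|\mathbb E_{\mathbb Q_j}N^{wj}\|_\alpha\le\iota\|\mathbb E_wN^{wj}\|_\alpha .$$
Sum over $j$ using (1). ∎

#### Proof of Proposition 1(i)

Take $\alpha=1$, $L=W=2^{16}$, and $\theta_k=8^{-k}$ for $1\le k\le L$. Set
$$\nu_b(\theta_k)=\frac{1+b\,\theta_L/\theta_k}{4L},$$
and put the remaining mass at $0$. Then $g=\theta_L/4$.

**At most two scales are active.** Say that scale $k$ is *active* at a call to lane $w$ if $\Lambda_{w,\theta_k}\in[3,7]$ just before the call. Its logarithm then lies in $[1,2]$. Put $M=\sum_j\xi_{wj}$ and $Q=\sum_j\xi_{wj}^2$. For $\theta\le1/8$,
$$\theta M-\theta^2Q\le\log\Lambda_{w,\theta}\le\theta M-\theta^2Q/3.$$
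Suppose that three scales $\theta>\theta'>\theta''$ are active. The upper bound gives $M\ge1/\theta''$ and $Q\le3M/\theta$. The lower bound then gives
$$\log\Lambda_{w,\theta'}\ge\theta'M\,(1-3\theta'/\theta)\ge8\cdot\tfrac58>2,$$
a contradiction.

**Only active scales make progress.** Let $\chi$ be the convex $C^1$ function that vanishes on $[0,4]$, has $\chi''=1$ on $(4,5)$, and equals $y-9/2$ for $y\ge5$. Since $\chi(y)\ge y/2$ for $y\ge9$, optional stopping gives
$$\mathbb P_{w,\theta_k}(\Lambda_{w,\theta_k}\text{ reaches }9)\le2\,\mathbb E_0\chi(\Lambda_{w,\theta_k}),$$
where the right side is evaluated at the end of the experiment.

A call multiplies $\Lambda_{w,\theta_k}$ by a factor in $[7/9,9/7]$. If $k$ is inactive, $\chi$ is therefore affine between the old and new values, and the call contributes zero in expectation. If $k$ is active, the increment is at most $8\theta_k|d_i|$ in absolute value, and the Taylor remainder is at most $32\theta_k^2d_i^2$. Summing over calls and using (2),
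$$\sum_k\theta_k^{-2}\sum_w\mathbb P_{w,\theta_k}(\Lambda_{w,\theta_k}\text{ reaches }9)\le128I.$$
Lemma 1 with $\tau=9$ now yields
$$\sum_k\theta_k^{-2}\Delta(\mathbb P_{\theta_k},\mathbb P_0)\le\frac{324LI}{W^2}+\frac{768I}{W}\le\frac{1100I}{W}.$$

**Leakage of the composition.** The transcript laws given $b$ satisfy
$$\frac{\mathbb P^+-\mathbb P^-}2=\frac1{4L}\sum_k\frac{\theta_L}{\theta_k}(\mathbb P_{\theta_k}-\mathbb P_0),\qquad \frac{\mathbb P^++\mathbb P^-}2=\frac34\mathbb P_0+\frac1{4L}\sum_k\mathbb P_{\theta_k}.$$
The second measure is at least $\frac1{4L}\sum_k(\mathbb P_{\theta_k}+\mathbb P_0)$. By Cauchy–Schwarz,
$$\mathbb E\xi^2\le\frac{\theta_L^2}{4L}\sum_k\theta_k^{-2}\Delta(\mathbb P_{\theta_k},\mathbb P_0)\le\frac{4400g^2I}{LW}.$$
The same measure is at least $\frac34\mathbb P_0$, so $I\le\frac43\iota\|\mathbb EN\|_1$. With $L=2^{16}$, the leakage is at most $g^2\iota/(8W)$. ∎

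#### Proof of Proposition 1(ii)

Let $\nu_+$ and $\nu_-$ be the point masses at $1/2$ and $0$, so that $g=1/4$. Set
$$H=12000G,\qquad\alpha=\frac1{H\log H},\qquad\tau=e^{H+1}.$$
Let $W$ be the least power of two above $H\tau^2$. Then $\log W\le CG$.

Write $\Lambda_w=\Lambda_{w,1/2}$. Apply optional stopping to the nonnegative convex function $y\log y-y+1$. Together with Lemma 2, this gives, for every strategy and every $y\ge e^2$,
$$(\log y-1)\,\mathbb P_w(\Lambda_w\text{ reaches }y)\le\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\le\tfrac\iota2\|\mathbb E_wN^w\|_\alpha. \tag{3}$$

**Splitting the rounds.** Fix $w$, and put $c_t=\mathbb E_0N_t^w$ and $\Sigma=\sum_tc_t^\alpha$. We may assume $\Sigma>0$, since otherwise $\Lambda_w\equiv1$. Let $s$ be the first round with $\sum_{t>s}c_t^\alpha\le\Sigma/H$. By minimality,
$$\sum_{t<s}c_t^\alpha\le(1-1/H)\Sigma .$$
Let $E_1$ be the event that $\Lambda_w$ reaches $e^2$ before round $s$. Let $E_2$ be the event that it reaches $\tau$ and $E_1$ fails.

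The calls of a round are fixed at its start. Their expected number under $\mathbb P_w$ is thus their expected number under $\mathbb P_0$, weighted by the value of $\Lambda_w$ at that time.

**Early progress.** Halt the strategy after round $s-1$, or earlier at the end of a round in which $\Lambda_w$ reaches $e^2$. Under $\mathbb P_w$, the halted strategy makes at most $e^2c_t$ expected calls to lane $w$ in round $t<s$. By (3),
$$\mathbb P_w(E_1)\le\frac{e^2\iota}2(1-1/H)^{1/\alpha}\|c\|_\alpha\le\frac{e^2\iota}{2H}\|c\|_\alpha .$$

**Late progress.** Now halt the original strategy at the end of the first round in which $E_1$ occurs or $\Lambda_w$ reaches $\tau$. The expected counts under $\mathbb P_w$ are at most $e^2c_t$ for $t\le s$, and at most $e^{2+H}c_t$ for $t>s$. Since $\alpha H\le1$, the sum of their $\alpha$-th powers is at most
$$e^{2\alpha}\Sigma\Big(1+\frac{e^{\alpha H}-1}H\Big)\le e^{2\alpha}\Sigma\,(1+2\alpha)\le e^{4\alpha}\Sigma.$$
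By (3), $\mathbb P_w(E_2)\le e^4\iota\|c\|_\alpha/(2H)$.

**Leakage of the composition.** We have shown that $\mathbb P_w(\Lambda_w\text{ reaches }\tau)\le31\iota\|\mathbb E_0N^w\|_\alpha/H$. By (1) and Lemma 1,
$$\Delta(\mathbb P_{1/2},\mathbb P_0)\le\frac{\tau^2I}{W^2}+\frac{186I}{HW}\le\frac{187I}{HW}.$$
Finally, $\mathbb E\xi^2=\frac12\Delta(\mathbb P_{1/2},\mathbb P_0)$ and $I\le2\iota\|\mathbb EN\|_\alpha$. The leakage is at most $187\iota/(HW)\le g^2\iota/(4GW)$. ∎

### A.2 Series-parallel networks

A *network* of length $\ell$ is a graph whose vertices have levels $1,\dots,\ell$, with one first vertex and one last vertex. Edges join consecutive levels. We use three constructions.

- A *site* is a single vertex $x$, carrying a sign $b_x$.
- A *series* composition joins the last vertex of each network to the first vertex of the next.
- A *parallel* composition of two networks of length $\ell$ adds a new first vertex, joined to both first vertices, and a new last vertex, joined to both last vertices. Its length is $\ell+2$.

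Set $b_x=0$ at vertices other than sites. The *controlled walk* collects $b_x$ at each visit to $x$, then moves up or down one level with equal probability. Where there are two neighbors, the controller chooses between them. Each vertex offers a choice in at most one direction, so the choice can be made before the direction is drawn. The walk stops when it leaves the network. Let $F^\uparrow$ and $F^\downarrow$ be the optimal expected totals from the first and last vertices.

**Composition rules.** The level is a simple random walk under every control. Started at level $1$ of a network of length $\ell$, it visits level $i$ on average $2(1-i/(\ell+1))$ times. The expected number of passages through a range of levels therefore does not depend on the control, and each passage can be optimized separately.

For $B$ networks of length $\ell$ in series, counting entries from below and from above gives
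$$F^\uparrow=\sum_{j=1}^B\big(a_jF_j^\uparrow+a_j'F_j^\downarrow\big),\qquad a_j=1-\frac{(j-1)\ell}{B\ell+1},\quad a'_j=1-\frac{j\ell+1}{B\ell+1}. \tag{4}$$
These weights lie in $[0,1]$ and sum to $B$. For two networks in parallel,
$$F^\uparrow=\frac{\ell+2}{\ell+3}\max\{F_1^\uparrow,F_2^\uparrow\}+\frac1{\ell+3}\max\{F_1^\downarrow,F_2^\downarrow\}. \tag{5}$$
Symmetric formulas hold for $F^\downarrow$.

**The recursive network.** Fix an amplifier, and take $B$ as in Proposition 2. Let $\mathcal N_0$ be a site. A *lane* is a series of $B$ copies of $\mathcal N_i$. The network $\mathcal N_{i+1}$ merges $W$ lanes by a complete binary tree of parallel compositions. This tree adds $2\log_2W$ levels and $2(W-1)$ vertices. Solving the two recursions shows that $\mathcal N_i$ has length in $[B^i,2B^i]$ and at most $2(BW)^i$ vertices.

Given a sign $b$ for $\mathcal N_i$, draw the signs of its sites by applying the composition of Section 3.2 recursively. The network and this law are invariant under reversal. Hence $F^\uparrow$ and $F^\downarrow$ have the same law given $b$. Write $F_i$ for either one, and define $M_i,s_i$ by
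$$\mathbb E[F_i\mid b]=M_i+bs_i .$$

**Lemma 3 (The value follows the sign).** Let $p=\log_2W$. For every $i$:

(a) $s_i\ge(Bg/2)^i$, and $\|F_i-M_i\|_{L^p}\le2s_i/g$ given either sign;

(b) if the $B$ copies in a lane have independent signs of mean $\theta\in[0,1/2]$, then either value $F$ of the lane satisfies
$$\|F-B(M_i+\theta s_i)\|_{L^p}\le gBs_i/100.$$

*Proof.* For $i=0$, (a) holds with $M_0=0$ and $s_0=1$.

Assume (a) for $i$. By (4), the deviation in (b) is a sum of $B$ independent centered variables $X_j$, with $\|X_j\|_{L^p}\le8s_i/g$. Symmetrization and Khintchine's inequality give
$$\Big\|\sum_jX_j\Big\|_{L^p}\le2\sqrt p\,\Big(\sum_j\|X_j\|_{L^p}^2\Big)^{1/2}\le\frac{16\sqrt{pB}\,s_i}g\le\frac{gBs_i}{100}.$$
This proves (b).

In $\mathcal N_{i+1}$, condition on $\theta$ and $w^\star$. The largest lane mean is $B(M_i+\theta s_i)$. By (5), $F_{i+1}$ differs from it by at most the largest of $2W$ lane deviations. Since $(2W)^{1/p}\le4$,
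$$\|F_{i+1}-B(M_i+\theta s_i)\|_{L^p}\le gBs_i/25 .$$
Averaging over $\theta\sim\nu_\pm$ gives
$$s_{i+1}\ge\tfrac{24}{25}gBs_i,\qquad|M_{i+1}-B(M_i+\bar\theta s_i)|\le gBs_i/25.$$
As $|\theta-\bar\theta|\le1/2$, we obtain $\|F_{i+1}-M_{i+1}\|_{L^p}\le Bs_i\le2s_{i+1}/g$. ∎

### A.3 Proof of Proposition 2

**States.** Let $\mathcal L$ be one lane of $B$ copies of $\mathcal N_h$. Their signs are independent with mean $\theta\in\{0,1/2\}$. These two values of $\theta$ are the hypotheses to be tested. The length $K$ of $\mathcal L$ satisfies
$$B^{h+1}\le K\le2B^{h+1},\qquad27K^2\le\beta .$$
Place a path without sites on levels $1,\dots,K$, followed by $\mathcal L$ on levels $K+1,\dots,2K$. Add absorbing states $\bot$ and $\top$ at levels $0$ and $2K+1$. The MDP reward is one at $\top$ and zero elsewhere. Let $x_0$ be the vertex at level $K$.

Let $F(x)$ be the optimal total of the controlled walk on this graph. It vanishes at $\bot$ and $\top$. Elsewhere,
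$$F(x)=b_x+\max\tfrac12\big(F(x^+)+F(x^-)\big), \tag{6}$$
where the maximum is over the upper and lower neighbors $x^+,x^-$. The expected duration of the walk, and its expected number of visits to level $K$, give
$$\|F\|_\infty\le2K^2,\qquad F(x_0)=\frac{K(K+1)}{2K+1}F^\uparrow(\mathcal L). \tag{7}$$

**Removing the discount.** We use a Doob transform. Let $\omega=1/(2K+1)$, and put $\phi(x)=\cos(\omega j)\in[1/2,1]$ for $x$ at level $j$. Define
$$f=\frac1{\beta(1-\cos\omega)}\in\Big[\frac{8K^2}\beta,\frac{27K^2}\beta\Big],\qquad P^\circ(x^\pm\mid x)=\frac{f\,\phi(x^\pm)}{2\gamma\,\phi(x)},\qquad P^\circ(x\mid x)=\frac{1-f}\gamma .$$
These probabilities are nonnegative and sum to $(1-f+f\cos\omega)/\gamma=1$. For every function $U$,
$$\gamma\,\phi(x)\,P^\circ(U/\phi)(x)=(1-f)U(x)+\tfrac f2\big(U(x^+)+U(x^-)\big). \tag{8}$$
At a vertex that is not a site, the transition is $P^\circ$ in every context. If there are two neighbors in one direction, action $0$ selects the first and all other actions select the second.

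For $x$ at level $j$, let $U_0(x)=\beta\cos(1)\,\omega j$ and $V_0=U_0/\phi$. Then $V_0(\bot)=0$ and $V_0(\top)=\beta$. The derivative of $y\cos(1)/\cos y$ lies in $[1/2,3]$ on $[0,1]$. So $V_0$ increases by an amount in $[\beta/(6K),3\beta/(2K)]$ at each level, and $V_0\ge\beta/4$ above level $K$. At a site $x$, both neighbors are unique, and
$$D_x:=\phi(x)\big(\gamma V_0(x^+)-V_0(x)\big)\in\Big[\frac{\beta}{24K},\,\beta\Big].$$

**Lotteries.** Set
$$\sigma=2^{12}(2/g)^h\,\varepsilon/\beta,\qquad\rho=f/8 .$$
We have $(2/g)^h\le K^{1/4}$ and $K\le\sqrt\beta$. Thus, for $\beta$ above a universal constant,
$$\sigma\le\frac1{6K},\qquad96K\beta\sigma^2\le\frac\varepsilon2 . \tag{9}$$

At a site $x$, action $0$ has transition law $(P^\circ-\rho\,\delta_{x^+})/(1-\rho)$ in every context. This is a probability law because $P^\circ(x^+\mid x)\ge f/4$. Each pair $(a,z)$ with $a\ne0$ has one of two types:

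- a *genuine* pair leads to $x^+$;
- a *fake* pair leads to $\bot$ with probability $20/K$, and to $x^+$ otherwise.

The family consists of all assignments of types. Under our prior, the types are independent given the site signs. A pair at $x$ is genuine with probability $\zeta_{x,b_x}$, defined by
$$1-(1-\zeta_{x,b})^{A-1}=\rho+(1-\rho)\,b\sigma/D_x .$$
The right side differs from $\rho$ by at most $24K\sigma/\beta\le\rho/2$.

Let $\hat\rho_x$ be the fraction of contexts that offer a genuine action at $x$, and put $t_x=(\hat\rho_x-\rho)/(1-\rho)$. Take $|\mathcal Z|=\lceil C\beta^4\varepsilon^{-2}\log S\rceil$. By Hoeffding's inequality, with probability at least $0.99$,
$$|t_xD_x-\sigma b_x|\le\frac{\varepsilon}{4\beta}\quad\text{at every site}. \tag{10}$$

**Lemma 4 (The optimal value).** Let $\widetilde U=U_0+\sigma F/f$ and $\widetilde V=\widetilde U/\phi$. On the event (10), $\|\bar V^\star-\widetilde V\|_\infty\le\varepsilon$.

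*Proof.* We bound the Bellman residual of $\widetilde V$. It vanishes at the absorbing states. At any other state, (6) and (8) give
$$\max\ \gamma\phi(x)P^\circ\widetilde V(x)=\widetilde U(x)-\sigma b_x, \tag{11}$$
with the maximum over neighbors. So the residual vanishes except at sites.

By (7), $|\widetilde U-U_0|\le\sigma\beta/4$ and $|\widetilde V-V_0|\le\sigma\beta/2$. By (9), $\widetilde V$ increases by an amount in $[0,2\beta/K]$ along each upward edge, and $\widetilde V(x^+)\ge\beta/5$ at each site.

Compare the expected next values at a site. A genuine action gives $\widetilde V(x^+)$. Action $0$ gives a value between $\widetilde V(x^-)$ and $\widetilde V(x^+)$. A fake action gives at most $\widetilde V(x^+)-4\beta/K\le\widetilde V(x^-)$. The maximum is thus attained by a genuine action if there is one, and by action $0$ otherwise. Averaging over contexts,
$$T\widetilde V(x)=\gamma\big[(1-t_x)P^\circ\widetilde V(x)+t_x\widetilde V(x^+)\big].$$
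Together with (11), this gives
$$\phi(x)\,(T\widetilde V-\widetilde V)(x)=-\sigma b_x+t_x\big[\gamma\phi(x)\widetilde V(x^+)-\widetilde U(x)+\sigma b_x\big].$$
The bracket is within $\sigma\beta$ of $D_x$. By (10), $|t_x|\le2\sigma/D_x\le48K\sigma/\beta$. Hence
$$\|T\widetilde V-\widetilde V\|_\infty\le\frac\varepsilon{2\beta}+96K\sigma^2\le\frac\varepsilon\beta .$$
Contraction of $T$ concludes the proof. ∎

**Lemma 5 (Leakage of a site).** For every $\alpha$, the transition oracle at a site, with sign $b_x$, is a source of leakage $\iota_0=C\sigma^2/(KA\beta)$.

*Proof.* Calls with action $0$ are uninformative. Strengthen the other calls: with probability $20/K$ the oracle reveals the type of the pair, and otherwise it reveals nothing. The true answer can be simulated by returning $\bot$ exactly when "fake" is revealed.

Only the first revelation of each pair is informative, and it is a fresh Bernoulli variable with parameter $\zeta_{x,b}$. The derivative of $y\mapsto1-(1-y)^{1/(A-1)}$ lies in $[1,2]/(A-1)$ on $[0,1/2]$. Therefore
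$$\frac\rho{2(A-1)}\le\zeta_{x,\pm}\le\frac12,\qquad|\zeta_{x,+}-\zeta_{x,-}|\le\frac{96K\sigma}{\beta(A-1)} .$$
Use $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$ and $\rho\ge K^2/\beta$. The Bernoulli divergence is at most $C\sigma^2/(A\beta)$ in either direction.

By the chain rule, each transcript divergence is at most $C\sigma^2/(KA\beta)$ times the corresponding expected number of calls. Conclude with
$$2\Delta(\mathbb P^+,\mathbb P^-)\le\mathrm{KL}(\mathbb P^+\|\mathbb P^-)+\mathrm{KL}(\mathbb P^-\|\mathbb P^+)$$
and $\|\cdot\|_1\le\|\cdot\|_\alpha$. ∎

The graph has at most $S_h:=4B(BW)^h$ nonabsorbing states, and $KW^h\ge S_h/4$. Applying the amplifier $h$ times, each copy of $\mathcal N_h$ is a source of leakage
$$\iota_h=\iota_0\Big(\frac{g^2}{4GW}\Big)^h\le\frac{C\varepsilon^2}{S_h\,G^hA\beta^3}. \tag{12}$$

**Separation of the values.** By Lemma 3(b) and Markov's inequality, with probability at least $0.99$,
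$$|F^\uparrow(\mathcal L)-B(M_h+\theta s_h)|\le Bs_h/8 .$$
The two intervals, for $\theta=0$ and $\theta=1/2$, are at distance $Bs_h/4$. By (7) and Lemma 3(a), the corresponding intervals for $\widetilde V(x_0)$ are at distance at least
$$\frac\sigma f\cdot\frac K2\cdot\frac{Bs_h}4\ \ge\ \frac{\sigma\beta}{27K^2}\cdot\frac K8\cdot\frac K2\Big(\frac g2\Big)^h\ \ge\ 9\varepsilon .$$
Transitions at $x_0$ ignore the context, so $V^\star(x_0,z)=\bar V^\star(x_0)$. By Lemma 4, thresholding a BVE output at $(x_0,z)$ identifies $\theta$. The error probability is at most $1/6+0.02<1/5$ under each hypothesis. The transcript divergence is therefore at least $\mathrm{kl}(4/5,1/5)>1/2$.

**Counting the calls.** Take $J=\lfloor(S-2)/S_h\rfloor\ge S/(4S_h)$ independent copies of the graph, sharing $\bot$ and $\top$. Make any remaining states absorbing.

Under the prior in which every copy has $\theta=1/2$, some copy receives at most $n/J$ offline calls in expectation. Query the vertex $x_0$ of this copy, and compare with the prior in which this copy alone has $\theta=0$. Context samples, known transitions and the other copies can all be simulated by internal randomness. Lemma 2 and (1) give
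$$\frac12\le\frac{\iota_h}2\,R^{1/\alpha-1}\Big(\frac nJ+m\Big).$$
Multiply by $J$, and use (12) and $S/(4S_h)\le J\le S$. This proves Proposition 2. ∎

## B Proof: upper bound

We prove Theorem 3. Notation introduced here is local to this appendix. Write $U=\bar V^\star$, and let $\lesssim$ hide logarithmic factors. We use the following result.

**Stable median (Feldman and Steinke, 2017).** Let $\mathcal Y\subset\mathbb R$ be finite, $k\ge1$ and $\zeta\in(0,1/2)$. There is a mechanism that takes $O\big(\sqrt{k\log(1/\zeta)}\,\log(k|\mathcal Y|/\zeta)\big)$ independent copies of a random object $\mathsf B$ and answers $k$ adaptively chosen $\mathcal Y$-valued functions $\Phi_j$. With probability at least $1-\zeta$, every answer $y_j$ satisfies
$$\mathbb P(\Phi_j(\mathsf B)\le y_j)>1/4,\qquad\mathbb P(\Phi_j(\mathsf B)<y_j)<3/4,$$
where these probabilities are over a fresh copy. In particular, $y_j$ lies in every interval that contains $\Phi_j(\mathsf B)$ with probability at least $0.9$.

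**Penalized backups.** Fix a state $x$, a vector $v\in[0,\beta]^{\mathcal X}$ and $\lambda\in[0,1/\beta]$. For a successor $X'$ of $(x,a,z)$, put $Y=v(X')-v(x)$. Define
$$s_a=\mathbb EY^2,\qquad g_a=r(x,a,z)-v(x)/\beta+\mathbb E[\gamma Y-\lambda Y^2].$$
Let $g=\max_ag_a$, and let $s$ be the value of $s_a$ at a maximizer. Then $|g|\le1+2\sqrt s$. Averaging over contexts, set
$$\bar s_\lambda=\mathbb E_Zs,\qquad T_\lambda v(x)=v(x)+\mathbb E_Zg=\mathbb E_Z\max_a\{q_v(x,a,Z)-\lambda s_a\}.$$

**One context.** Let $N\ge\beta$ be a power of two, chosen below. From $k\le N$ successors per action, form the empirical versions $\hat g_a$ and $\hat s_a$. Put $L=C\log(A\beta N)$. Bernstein's inequality shows that, outside an event of probability $1/(\beta^2N)$, all actions satisfy
$$|\hat g_a-g_a|\le\sqrt{s_aL/k}+\beta L/k,\qquad|\sqrt{\hat s_a}-\sqrt{s_a}|\le\beta\sqrt{L/k}.$$
Let $G_k=\max_a\{\hat g_a-\sqrt{\hat s_aL/k}\}$ and $\tau=2\beta L/k$. Outside the same event,
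$$g-2\sqrt{sL/k}-\tau\le G_k\le g+\tau.$$

Shrink toward zero by setting $H_k=\operatorname{sign}(G_k)(|G_k|-\tau)_+$. Shrinking a number within $\tau$ of $g$ gives a number between $0$ and $g$, and within $2\tau$ of $g$. Since shrinking is $1$-Lipschitz,
$$|H_k-g|\le2\sqrt{sL/k}+\min\{|g|,2\tau\}.$$
On the exceptional event, $|H_k-g|\lesssim\beta$. Bound the square of the minimum by either $2\tau|g|$ or $4\tau^2$, average over the context, and use $\beta\sqrt s\le\sqrt\beta(s+\beta)$. This gives
$$k\,\mathbb E(H_k-g)^2\lesssim\min\big\{\sqrt\beta\,(\bar s_\lambda+\beta),\ \ \bar s_\lambda+1+\beta^2/k\big\}. \tag{13}$$

For dyadic $k$, let $D_k=H_k-H_{k/2}$, computed on the same context, with $H_{1/2}=0$. Then $k\,\mathbb ED_k^2$ also obeys (13). For fixed samples, $D_k$ is $O(\sqrt L)$-Lipschitz in $v$ for the supremum norm.

**Blocks.** A *block* at $x$ contains, for each dyadic $k\le N$, a set of $N/k$ fresh contexts with $k$ successors per action. It costs $\widetilde O(AN)$ calls. The average $\bar D_k$ over a block has variance at most $k\,\mathbb ED_k^2/N$.

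Suppose that we know $v^0\in[0,\beta]^{\mathcal X}$ with $\|v^0-U\|_\infty\le u$, where $\varepsilon\le u\le\beta$. Set
$$\mathcal B=\{v\in[0,\beta]^{\mathcal X}:\|v-v^0\|_\infty\le u\},\qquad k_0=\frac\beta{1+u},\qquad b=\beta(1+u).$$
For $k\le k_0$ and every $v\in\mathcal B$, Lipschitz continuity and (13) give
$$k\,\mathbb ED_k(v^0)^2\lesssim\sqrt\beta\,(\bar s_\lambda(v)+b).$$
Estimate $\sum_{k\le k_0}\mathbb ED_k(v^0)$ by a median of means over $\widetilde O(\sqrt\beta)$ blocks, and call the result $w_\lambda$. With high probability, its squared error is $\lesssim(\bar s_\lambda(v)+b)/N$. This holds for all $v\in\mathcal B$ at once, because $v$ enters only through a deterministic bound on the variance. Condition on this event.

From one further block, define
$$\widehat T_\lambda v(x)=v(x)+w_\lambda+\sum_{k\le k_0}\big(\bar D_k(v)-\bar D_k(v^0)\big)+\sum_{k>k_0}\bar D_k(v).$$
Each term of the first sum has variance $\lesssim k_0u^2/N\le b/N$. By (13), each term of the second has variance $\lesssim(\bar s_\lambda+b)/N$. The means of the $D_k(v)$ telescope to $\mathbb EH_N$, whose squared bias obeys the same bound. Thus, for each fixed $v\in\mathcal B$,
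$$\mathbb E\big(\widehat T_\lambda v(x)-T_\lambda v(x)\big)^2\lesssim\frac{\bar s_\lambda+b}N\le\frac{(\bar s_\lambda+b)^2}{\beta N}. \tag{14}$$

**Absorbing the error in the penalty.** Put
$$\bar\lambda=\frac\varepsilon{100\beta^2},\qquad J=\lceil\log_2\beta\rceil+1,\qquad\lambda_0=\frac{\bar\lambda}{2J}.$$
Write $T_j,\widehat T_j,\bar s_j$ for the quantities at $(v,x)$ with $\lambda=j\lambda_0$. Choose $N=\widetilde O(\beta^3/\varepsilon^2)$ sufficiently large. By (14) and a union bound, with probability at least $0.9$,
$$|\widehat T_j-T_j|\le\lambda_0(\bar s_j+b)/2\qquad(1\le j\le J).$$

Using the maximizers for index $j$ at index $j-1$ gives $T_{j-1}\ge T_j+\lambda_0\bar s_j$. Hence every $\widehat T_j$ is at most $Tv(x)+\lambda_0b$.

Some $j\le J$ satisfies $\bar s_j\le2\bar s_{j+1}+\beta$, since otherwise $\bar s_1>2^{J-1}\beta\ge\beta^2$. For this index,
$$\widehat T_j\ge T_{j+1}+\lambda_0\bar s_{j+1}-\lambda_0(\bar s_j+b)/2\ge T_{\bar\lambda}v(x)-\lambda_0b.$$

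Let $\Phi_{v,x}$ be $\max_j\widehat T_j$, clipped to $[0,\beta]$ and rounded to a grid of mesh $\lambda_0$. Since $Tv(x)\in[0,\beta]$, with probability at least $0.9$,
$$T_{\bar\lambda}v(x)-\bar\lambda b\ \le\ \Phi_{v,x}\ \le\ Tv(x)+\bar\lambda b. \tag{15}$$

**Halving the error.** Give each state its own stable-median mechanism, with $\widetilde O(\sqrt\beta)$ independent blocks. For $t<\lceil3\beta\rceil$, submit $\Phi_{v^t,x}$ at every state $x$. Let $v^{t+1}$ be the coordinatewise projection of the answers onto $\mathcal B$. With high probability, all answers lie in the intervals (15).

Since $U\in\mathcal B$, projection increases neither the positive nor the negative part of the error. Therefore
$$\|(v^{t+1}-U)_+\|_\infty\le\gamma\|(v^t-U)_+\|_\infty+\bar\lambda b .$$
Let $\bar P$ be the context-averaged kernel of an optimal policy, and put $s^\star(x)=\sum_y\bar P(y\mid x)(U(y)-U(x))^2$. Evaluate $T_{\bar\lambda}$ at this policy and use $\|v^t-U\|_\infty\le2u$. This gives
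$$(U-v^{t+1})_+\le\gamma\bar P(U-v^t)_++\bar\lambda\,(2s^\star+32u^2+b).$$
The Bellman equation implies $|\bar PU-U|\le1$, so
$$s^\star=\bar PU^2-U^2-2U(\bar PU-U)\le3\beta-(I-\gamma\bar P)U^2 .$$
It follows that $(I-\gamma\bar P)^{-1}s^\star\le3\beta^2$. Unrolling both recursions, the final error is at most
$$e^{-3}u+\bar\lambda\,(6\beta^2+32\beta u^2+\beta b)\le e^{-3}u+\frac{\varepsilon(7+33u)}{100}\le\frac u2 .$$

**Total cost.** Start from $v^0=0$ and $u=\beta$. After $O(\log(2\beta/\varepsilon))$ halvings, each with its own blocks, we obtain $v$ with $\|v-U\|_\infty\le\varepsilon$. A union bound over states, penalties and halvings costs only logarithmic factors. The total number of calls is $\widetilde O(S\sqrt\beta\,AN)=\widetilde O(SA\beta^{7/2}/\varepsilon^2)$. The design of a block does not depend on any transition answer, so all blocks can be drawn in one round.

The second round is the query step of Pla et al. (2026). At $(x,z)$, draw $\widetilde O(\beta^2/\varepsilon^2)$ successors per action and return the largest empirical estimate of $q_v(x,a,z)$. By Hoeffding's inequality, the error is at most $2\varepsilon$ with the required probability. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 3. ∎
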